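# The Optimal Latent Dimension for Markov Chain Sampling with Generative Priors in Bayesian Inverse Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** For Bayesian inverse problems solved by sampling in the latent space of a generator, we determine how the best possible mixing depends on the latent dimension. Let $k$ be the latent dimension and $m$ the number of linear observations of the generated state. We consider generators that are fixed before the sensors are chosen and that approximate the posterior at all noise levels. We prove that the optimal relaxation time of the latent Langevin dynamics, in the worst case over priors, is exactly $k/(k-m)$ if $k\ge m+2$, and is infinite if $k\le m+1$. The upper bound comes from an explicit construction that applies to every prior, however multimodal. It is independent of the forward model, the discretization, the data and the noise level. The lower bounds hold for piecewise smooth generators of any size, and for typical sensors and data.

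## 1. Introduction

The Bayesian solution of an inverse problem is a posterior distribution, which is usually explored by Markov chain Monte Carlo (MCMC). In physics applications, each step requires the solution of a partial differential equation (PDE). Many steps may also be needed, since a nonlinear model and accurate data can produce well-separated modes.

Generative models offer a way around both costs. A generator maps a Gaussian latent variable to an approximate prior sample, and the chain is run in the latent space [2]. In the MCGAN method of Mücke, Sanderse, Bohté and Oosterlee [1], the generator outputs the PDE state together with the parameters. It is trained once and reused. This removes the cost per step, but leaves the number of steps open. Those authors also list the optimal size of the latent space as an open problem.

Most existing theory concerns accuracy. The posterior error is bounded by the prior error in [1, 3, 4, 5], with constants that involve the inverse of the evidence. Hosseini and Huang [4] also observe numerically that latent sampling helps with a multimodal posterior, and slows down as the noise decreases.

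Mixing has been proved for special generators. Daras et al. [6], building on [7], treat expansive networks with random weights, while [8, 9] assume near-isometry or strong invertibility. These results do not apply to a prescribed multimodal prior. In the other direction, posterior sampling with general generative priors is cryptographically hard [10].

Less is known about the latent dimension. One latent variable suffices to approximate a prior, by a space-filling construction [11], but a low-dimensional range can make the inference inconsistent [12]. For linear generators, the effect of the latent dimension on the reconstruction error is analysed in [13, 14].

In this paper, we show that mixing and latent dimension are linked by an exact law. For a reusable generator with $k$ latent variables and $m$ observations, the best relaxation time that can be guaranteed is

$$
\frac{k}{k-m}\quad\text{if } k\ge m+2,\qquad\qquad \infty\quad\text{if } k\le m+1 .
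$$

The number of observations thus sets the latent dimension. With $k=2m\ge4$, every prior has generators whose latent posteriors relax about half as fast as a standard Gaussian, or faster.

The construction uses the distinctive feature of [1]. Since the state is generated, sensors act linearly on the output of the generator, even if the PDE is nonlinear. We arrange the latent space like a composite material, adapting Schulgasser's laminate, which maximizes the conductivity of a polycrystal [15]. The lower bounds adapt the energy argument in Kaufman's proof of the projection theorem [16].

Section 2 fixes the setting. Section 3 presents the construction and its guarantees, and Section 4 the lower bounds and the resulting law. Section 5 concludes. The proofs are in the appendices.

## 2. Notation, Problem Setting, and Preliminaries

We write $\gamma$ for the standard Gaussian measure, $\mu(f)$ for $\int f\,d\mu$, and $\mathrm{TV}$ for total variation distance. As in [1], we work with a bounded metric: $W$ is the Wasserstein-1 distance for $d(u,u')=\min\{|u-u'|,1\}$.

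### 2.1. Problem Setting

Let $U\in\mathbb R^N$ collect the discretized state and the parameters, and let $P$ be its prior. The forward model is encoded in $P$, which may be supported on the graph of any solution map. The observations are

$$
Y=AU+\sigma\eta,\qquad A\in\mathbb R^{m\times N},\quad \eta\sim\mathcal N(0,I_m),\quad \sigma>0,
$$

with $1\le m\le N$. The likelihood, evidence and posterior are

$$
\ell(u)=(2\pi\sigma^2)^{-m/2}e^{-|y-Au|^2/2\sigma^2},\qquad p(y)=P(\ell),\qquad dP_y=\frac{\ell\,dP}{p(y)} .
$$

### 2.2. Generators

A *generator* is a continuous map $G:\mathbb R^k\to\mathbb R^N$ that is $C^\infty$ on each closed simplex of some locally finite smooth triangulation. This includes networks with smooth activations, and piecewise linear networks with or without a smooth output activation.

The generated prior $Q=G_\#\gamma$ has evidence $q(y)$ and posterior $Q_y$. The *latent posterior* is

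$$
d\pi_y(z)=\frac{\ell(G(z))\,d\gamma(z)}{q(y)},
$$

and $G_\#\pi_y=Q_y$ by [1, Theorem 1].

**Definition 1.** The error of $G$ for the operator $A$ is

$$
\operatorname{err}(G,A)=\sup_{\sigma>0}\Big\{\mathrm{TV}(p,q)+\int W(P_y,Q_y)\,p(y)\,dy\Big\}.
$$

A sequence of generators $G_n$ is *faithful* to $P$ if $\operatorname{err}(G_n,A)\to0$ for almost every $A$.

### 2.3. Relaxation Time

**Definition 2.** The *relaxation time* $\tau(G,A,y,\sigma)$ is the Poincaré constant of $\pi_y$. It is the smallest $\tau$ such that, for all bounded Lipschitz $\varphi$,

$$
\operatorname{Var}_{\pi_y}\varphi\le\tau\int|\nabla\varphi|^2\,d\pi_y .
$$

This is the inverse spectral gap of the Langevin diffusion for $\pi_y$, which converges in $\chi^2$-divergence at rate $e^{-2t/\tau}$. For $\gamma$ itself, $\tau=1$.

We use three standard facts.

- A log-concave probability measure on a set of diameter $L$ has Poincaré constant at most $CL^2$, with $C$ universal [18].
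- A bi-Lipschitz change of variables, or a change of density by a factor bounded above and below, changes the Poincaré constant by a bounded factor [17].
- Under a product measure, the variance is at most the sum of the expected variances in the individual coordinates (the Efron–Stein inequality). In particular, the Poincaré constant of a product is the largest of those of its factors [17].

## 3. Laminated Generators

### 3.1. Proposed Construction

Take training samples $u_1,\dots,u_M\in\mathbb R^N$, a matrix $B\in\mathbb R^{N\times m}$ and $\delta>0$. Let $\widehat P$ be the law of $u_I+\delta B\xi$, where $I$ and $\xi$ are independent and uniform on $\{1,\dots,M\}$ and $[-1,1]^m$.

Many generators approximate $\widehat P$, and we use this freedom to shape the fibres $\{z:AG(z)=y\}$, near which the latent posterior concentrates. There are four steps.

1. **Sheets.** Each training sample is placed on a large $m$-dimensional sheet, which $A$ maps bijectively onto a fixed convex set. Almost all of the mass lies near the sample.
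2. **Joining.** Thin layers deform all sheets into a common one and then rotate it. This connects the fibres, and uses two spare latent coordinates.
3. **Lamination.** A fibre lets the diffusion move in $k-m$ of the $k$ directions. Layering rotated copies shares this mobility equally among all directions.
4. **Folding.** The resulting pattern is repeated at a fine scale throughout the latent space, using a sawtooth map as in [11].

### 3.2. Latent Space Sampling

**Theorem 1.** *Let $k\ge m+2$ and $\varepsilon>0$. Let $\mathcal A$ be a compact set of matrices $A$ with $\det(AB)\ne0$. There is a bounded generator $G:\mathbb R^k\to\mathbb R^N$ such that $\mathrm{TV}(G_\#\gamma,\widehat P)\le\varepsilon$ and*

$$
\tau(G,A,y,\sigma)\le\frac{k}{k-m}+\varepsilon\qquad\text{for all }A\in\mathcal A,\ y\in\mathbb R^m,\ \sigma>0 .
$$

Appendix A contains the proof. The bound does not deteriorate as the modes move apart, or as the mass between them tends to zero. For almost every $B$, the set $\mathcal A$ may contain all layouts of $m$ distinct point sensors on the grid at once.

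### 3.3. Convergence of the Generated Posterior

Fast relaxation can be obtained together with accuracy at every noise level.

**Theorem 2.** *Let $k\ge m+2$, let $P$ be any probability measure on $\mathbb R^N$, and let $B$ have rank $m$. There are generators $G_n:\mathbb R^k\to\mathbb R^N$ with $W((G_n)_\#\gamma,P)\to0$ such that, for every $A$ with $\det(AB)\neq0$:*

1. *$\displaystyle\limsup_{n\to\infty}\ \sup_{y,\sigma}\ \tau(G_n,A,y,\sigma)\le k/(k-m)$;*
2. *if $A_\#P$ has a density, then $\operatorname{err}(G_n,A)\to0$.*

Appendix B contains the proof. The condition in part 2 concerns only the noise-free observations. The prior itself may be singular.

**Remark.** These theorems bound relaxation in continuous time, which is not the same as running time. The generators have fine structure, and their size and derivatives grow with the accuracy, so a discretized sampler needs correspondingly small steps. In view of [10], a general polynomial-time guarantee should not be expected. We also do not claim that adversarial training finds these generators.

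## 4. Results on the Latent Dimension

We now show that neither the condition $k\ge m+2$ nor the constant $k/(k-m)$ can be improved. In this section, $A$ has independent standard Gaussian entries and $Y=AU+\sigma\eta$ with $U\sim P$. For a sequence of generators, put

$$
\beta_n(T)=\limsup_{\sigma\to0}\ \Pr\big(\tau(G_n,A,Y,\sigma)\le T\big).
$$

### 4.1. Below the Threshold

**Theorem 3.** *Let $k\le m+1$ and suppose that*

$$
\iint|u-u'|^{-(m+1)}\,dP(u)\,dP(u')<\infty. \tag{1}
$$

*Then every sequence of generators on $\mathbb R^k$ that is faithful to $P$ satisfies $\beta_n(T)\to0$ for every $T<\infty$.*

Condition (1) holds whenever $m+2$ of the parameters have a bounded joint density, whatever the forward model. It cannot be dropped: for $P=\gamma$ on $\mathbb R^{m+1}$, the identity generator has $\tau\le1$.

The delicate case is $k=m+1$, where $k/(k-m)$ is still finite. The fibres are then curves, and a curve that mixes quickly is essentially short. Accuracy for many operators $A$ forces the curves to be long.

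### 4.2. Above the Threshold

**Theorem 4.** *Let $k>m$, $T<k/(k-m)$ and $\beta>0$. For all sufficiently large $N$, every sequence of generators on $\mathbb R^k$ that is faithful to $P=\mathcal N(0,I_N/N)$ satisfies $\limsup_n\beta_n(T)\le\beta$.*

Appendix C contains the proofs of Theorems 3 and 4.

### 4.3. Summary of Results

Let $\tau^*(P,k,m)$ be the infimum of all $T$ for which some sequence of generators on $\mathbb R^k$ is faithful to $P$ and satisfies

$$
\limsup_{n}\ \sup_{y,\sigma}\ \tau(G_n,A,y,\sigma)\le T\quad\text{for almost every }A. \tag{2}
$$

The infimum of the empty set is $\infty$.

**Theorem 5.** *With the supremum taken over all $N\ge m$ and all priors on $\mathbb R^N$ that have a density,*

$$
\sup_P\ \tau^*(P,k,m)=\begin{cases}\dfrac{k}{k-m},&k\ge m+2,\\[2mm] \infty,&k\le m+1.\end{cases}
$$

*Proof.* Theorem 2 gives the upper bound. Condition (2) implies $\beta_n(T')\to1$ for every $T'>T$, so Theorems 3 and 4, applied to Gaussian priors, give the lower bounds. ∎

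The worst case is already approached by Gaussian priors. In this sense, multimodality carries no additional cost in relaxation time.

The Darcy flow experiment of [1] has $k=150$ and $m=100$. Theorem 2 shows that this latent space admits generators with relaxation time at most $3+o(1)$. With $149$ generic observations, Theorem 3 shows that no faithful sequence on the same latent space has bounded relaxation time. The pipe flow experiment has only two parameters and does not satisfy (1).

## 5. Conclusion

We have determined the latent dimension that a reusable generator needs in order to give accurate posteriors with bounded relaxation time at all noise levels. For every prior satisfying (1), it is the number of observations plus two. Further latent variables improve the worst-case relaxation time according to the law $k/(k-m)$.

Several questions remain. One is the trade-off between relaxation time and the Lipschitz constant of the generator, which governs the cost of discretized samplers. Others are whether a training objective can favour well-connected fibres, and what happens for observations that are nonlinear in the generated state.

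## Appendix A. Proof of Theorem 1

Constants in this appendix may depend on the maps being constructed, but never on $A\in\mathcal A$, $y$, $\sigma$ or the Lipschitz test function $\varphi$. We abbreviate "piecewise linear" to PL. Put

$$
a_i=(AB)^{-1}Au_i,\qquad R=\delta+1+2\max_{i,\,A\in\mathcal A}|a_i|_\infty,\qquad Z_*=\int_{[-R,R]^m}\ell(Bw)\,dw .
$$

### A.1. Cells

Let $\Omega=[0,1]^k$. For $F:\Omega\to\mathbb R^N$, the *mass* of a set is its measure under $\ell(F(z))\,dz$. Let $Z(F)$ be the total mass and $\langle\cdot\rangle$ the normalized average.

A continuous map $F$, polynomial on each simplex of a finite triangulation, is a *cell* if $C^{-1}Z_*\le Z(F)\le CZ_*$ and

$$
\langle(\varphi-\langle\varphi\rangle)^2\rangle\le C\langle|\nabla\varphi|^2\rangle .
$$

A *port* of $F$ is a probability measure $\nu$ on a facet of $\Omega$, which may depend on $(A,y,\sigma)$, such that

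$$
\langle(\varphi-\nu(\varphi))^2\rangle\le C\langle|\nabla\varphi|^2\rangle .
$$

A cell has *conductivity* $c\in[0,1]^k$ *with error* $\epsilon$ if, for every $l$, it has ports $\nu_l^0,\nu_l^1$ on the facets $z_l=0$ and $z_l=1$ with

$$
c_l\,\big(\nu_l^1(\varphi)-\nu_l^0(\varphi)\big)^2\le\big\langle|\partial_l\varphi|^2+\epsilon|\nabla\varphi|^2\big\rangle. \tag{3}
$$

Call $c$ *attainable* if, for every $\epsilon\in(0,1)$, some cell has conductivity $c$ with error $\epsilon$ and pushes Lebesgue measure to within $\epsilon$ of $\widehat P$ in total variation.

We build cells by three rules.

**Deformation.** If $F$ is a cell and $\Psi$ is a PL homeomorphism of $\Omega$, then $F\circ\Psi$ is a cell. Whenever $\Psi$ maps a facet onto a facet, ports on the latter pull back to ports. Indeed, $\Psi$ changes masses and gradients by bounded factors.

We will use that a quarter turn of a square is PL isotopic to the identity. Running such an isotopy along a third coordinate gives a PL homeomorphism of $\Omega$.

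**Gluing.** Divide $\Omega$ into $J^k$ equal subcubes. Suppose that $F$ is continuous and that its restriction to each subcube is, after rescaling, a cell. Call adjacent subcubes *linked* if they have a common port on their common facet.

If the graph of links is connected, then $F$ is a cell. Moreover, every convex combination of subcube ports lying in one facet of $\Omega$ is a port of $F$. To see this, note that all subcubes have comparable masses. The means of $\varphi$ over linked subcubes therefore differ by at most $C\langle|\nabla\varphi|^2\rangle^{1/2}$, and we sum along paths.

**Rows.** In the same setting, suppose that the rescaled cells come from a finite list independent of $J$. A *row* in direction $l$ consists of $J$ consecutive subcubes crossing $\Omega$. Suppose that each has two ports in this direction, shared with its neighbours in the row. Suppose also that all but at most $2m+1$ of them have the same mass $\zeta$ and satisfy (3), for these ports, with the same coefficient $\bar c$.

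Let $\Delta$ be the difference of the averages of $\varphi$ over the two end ports. Then

$$
\bar c\,J\zeta\,\Delta^2\le\int_{\rm row}\Big(|\partial_l\varphi|^2+\big(3\epsilon+C/J\big)|\nabla\varphi|^2\Big)\ell(F)\,dz, \tag{4}
$$

with $C$ independent of $J$.

Indeed, $\Delta$ is the sum of the increments $\Delta_S$ across the subcubes $S$. After rescaling, the regular and the exceptional subcubes satisfy, respectively,

$$
\bar c\,\zeta\Delta_S^2\le J^{-2}\!\int_S\big(|\partial_l\varphi|^2+\epsilon|\nabla\varphi|^2\big)\ell(F),\qquad \zeta\Delta_S^2\le CJ^{-2}\!\int_S|\nabla\varphi|^2\ell(F).
$$

Apply Cauchy–Schwarz to each of the two partial sums, and combine them using $(a+b)^2\le(1+\epsilon)a^2+(1+1/\epsilon)b^2$. This proves (4).

Now average the end ports of several disjoint rows in direction $l$, with weights proportional to $\bar cJ\zeta$. By Jensen's inequality, $F$ satisfies (3) in this direction with error $3\epsilon+C/J$ and coefficient

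$$
Z(F)^{-1}\sum_{\rm rows}\bar c\,J\zeta. \tag{5}
$$

If (5) is at least $c_l-O(1/J)$, then $F$ satisfies (3) with coefficient $c_l$ and error $4\epsilon$ for large $J$.

### A.2. Sheets

Write $x=(z_1,\dots,z_m)$. Choose a PL homeomorphism $\Theta:[0,1]^m\to[-R,R]^m$ that maps a concentric cube of volume at least $1-\epsilon$ affinely onto $[-\delta,\delta]^m$. Let

$$
\chi(v)=\min\Big\{1,\frac{(R-|v|_\infty)_+}{R-\delta}\Big\}.
$$

Consider the maps

$$
z\mapsto B\Theta(x)+t\,\chi(\Theta(x))\,u_i .
$$

We call them $S_i$ when $t=1$, $S_i'$ when $t=1-z_k$, and $S_0$ when $t=0$. They all agree on the facets $z_1=0$ and $z_1=1$.

For each of these maps, the likelihood equals $\ell(Bw)$, where

$$
w=v+t\chi(v)a_i,\qquad v=\Theta(x).
$$

The perturbation $v\mapsto t\chi(v)a_i$ is $\frac12$-Lipschitz in the maximum norm and vanishes outside $(-R,R)^m$. Hence $z\mapsto(w,z_{m+1},\dots,z_k)$ is a uniformly bi-Lipschitz homeomorphism of $\Omega$ onto $[-R,R]^m\times[0,1]^{k-m}$.

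On this box, $\ell(Bw)$ is log-concave. By Section 2.3, the maps $S_i$, $S_i'$ and $S_0$ are cells.

The weight $\ell(Bw)$ does not depend on the last $k-m$ coordinates of the box. The one-dimensional trace inequality therefore shows that, for $l>m$, the normalized likelihood-weighted surface measures on $z_l=0$ and $z_l=1$ are ports. Since $S_i$ does not depend on $z_l$ for $l>m$, its port increment equals $\langle\partial_l\varphi\rangle$. So $S_i$ satisfies (3) in these directions with coefficient $1$.

### A.3. Joining

**Lemma A.1.** *The vector with $c_l=0$ for $l\le m$ and $c_l=1$ for $l>m$ is attainable.*

*Proof.* For $1\le j\le m$, let $O_j$ be a quarter turn of $\Omega$ in the $(z_j,z_{k-1})$-plane, and let $O_0$ be the identity. Since $k-1>m$, the cell $S_0\circ O_j$ has ports in direction $j$. Let $\Psi_j$ be a PL homeomorphism of $\Omega$ that preserves $z_k$, equals $O_{j-1}$ on $z_k=0$, and equals $O_j$ on $z_k=1$.

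Take $J$ to be a large multiple of $M$. Form a column of $J$ cells in direction $k$:

$$
\underbrace{S_i,\dots,S_i}_{J-2m-1},\quad S_i',\quad S_0\circ\Psi_1,\ S_0\circ O_1,\quad\dots,\quad S_0\circ\Psi_m,\ S_0\circ O_m .
$$

Consecutive cells agree on their common facet and share a port there.

Fill $\Omega$ with $J^{k-1}$ such columns, reflecting across each lateral facet. Let the index $i$ run cyclically through $1,\dots,M$ in direction $1$, and keep it constant in the other directions. The resulting map $F$ is continuous, because the sheets agree on their facets $z_1=0,1$.

Each column is linked along its length. Neighbouring columns in a direction $j\le m$ are linked in the layer of cells $S_0\circ O_j$. Those in a direction $m<l<k$ are linked in the bottom layer. By gluing, $F$ is a cell with ports on all facets.

The cells $S_i$ carry a fraction $1-O(1/J)$ of the mass, so (5) equals $1-O(1/J)$ for every $l>m$. For $l\le m$, inequality (3) with $c_l=0$ is trivial. Finally, the law of $F$ is within $\epsilon+(2m+1)/J$ of $\widehat P$. ∎

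### A.4. Lamination

**Lemma A.2.** *Let $c$ be attainable, and let $c'$ be obtained by exchanging its entries $i$ and $j$. Then $\alpha c+(1-\alpha)c'$ is attainable for $0<\alpha<1$.*

*Proof.* Let $F$ realize $c$ with error $\epsilon$. Since $k\ge3$, we can choose $l\notin\{i,j\}$. Let $\iota_t$ be a PL isotopy from the identity to a quarter turn, acting in the $(z_i,z_j)$-plane. Let $\operatorname{fold}(t)=\operatorname{dist}(t,2\mathbb Z)$, applied coordinatewise. Define

$$
\widetilde F(z)=F\big(\iota_{t(z_l)}(\operatorname{fold}(Jz))\big),\qquad t(z_l)=\min\{1,(Jz_l-\lfloor\alpha J\rfloor)_+\}.
$$

The first $\lfloor\alpha J\rfloor$ layers in direction $l$ consist of mirror images of $F$. They are followed by one layer of deformed copies. The remaining layers consist of mirror images of $F\circ\iota_1$, which has conductivity $c'$.

The pulled-back ports agree across all facets normal to direction $l$, and across all facets within an undeformed layer. Hence $\widetilde F$ is a cell with ports on all facets.

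All undeformed subcubes have the same mass. In a direction $h\ne l$, use the rows in the undeformed layers. Then (5) equals $\alpha c_h+(1-\alpha)c'_h+O(1/J)$. In direction $l$, each row has one exceptional subcube and $c_l=c'_l$, so (5) equals $c_l+O(1/J)$. The laws of $\widetilde F$ and $F$ differ by at most $1/J$. ∎

Let $c_*=(k-m)/k$, the mean of the entries in Lemma A.1. If an attainable vector with this mean is not constant, choose one entry above $c_*$ and one below. By Lemma A.2, we may move them towards each other until one equals $c_*$. After at most $k-1$ steps, we find that $(c_*,\dots,c_*)$ is attainable.

### A.5. Folding

Fix a cell $F$ that realizes $(c_*,\dots,c_*)$ with error $\epsilon$. Put $\omega(t)=\sqrt{1+\epsilon t^2}$. We need the one-dimensional inequality

$$
\operatorname{Var}_\gamma\psi\le\frac1{1-\epsilon}\int\frac{\psi'^2}{\omega^2}\,d\gamma, \tag{6}
$$

an instance of the method of [19]. To prove it, take $g(t)=te^{\epsilon t^2/2}$. For $s<t$,

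$$
(\psi(t)-\psi(s))^2\le(g(t)-g(s))\int_s^t\frac{\psi'^2}{g'} .
$$

Integrating over $s<t$ and using $\gamma(g)=0$ gives

$$
\operatorname{Var}_\gamma\psi\le\int\frac{\psi'(r)^2}{g'(r)}\Big(\int_r^\infty g\,d\gamma\Big)dr,
$$

which evaluates to (6).

For $\lambda>0$, divide $\mathbb R$ into consecutive intervals $I_b$, $b\in\mathbb Z$, with $\int_{I_b}\omega=\lambda$. Let $s:\mathbb R\to[0,1]$ be the continuous sawtooth that equals the distribution function of $\gamma(\cdot\mid I_b)$ on even intervals, and one minus this function on odd intervals.

The logarithm of $e^{-t^2/2}/\omega(t)$ is Lipschitz in the variable $\int_0^t\omega$. Therefore, uniformly in $t$ as $\lambda\to0$,

$$
|s'(t)|=(1+o(1))\,\omega(t)/\lambda. \tag{7}
$$

Define the generator

$$
G(z)=F(s(z_1),\dots,s(z_k)).
$$

Under $\gamma$, the index $b\in\mathbb Z^k$ of the box containing $z$ is independent of the position $(s(z_l))_l$, which is uniform on $\Omega$. Thus $\mathrm{TV}(G_\#\gamma,\widehat P)\le\epsilon$. The likelihood depends only on the position. Under $\pi_y$, the index therefore keeps its product law, and the position independently has density $\ell(F)/Z(F)$.

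Let $\varphi_b$, $e_b$ and $e_{b,l}$ be the conditional means of $\varphi$, $|\nabla\varphi|^2$ and $|\partial_l\varphi|^2$ on box $b$ under $\pi_y$. By (7) and $\omega\ge1$, passing to cell coordinates multiplies each partial derivative by at most $(1+o(1))\lambda$. In particular, the variance of $\varphi$ within box $b$ is at most $C\lambda^2e_b$.

Fix $l$ and all indices other than $b_l$. Consecutive boxes in this line are mirror images in cell coordinates, so they share a port. Let $\psi:\mathbb R\to\mathbb R$ interpolate the port averages of $\varphi$, affinely in $s$ on each interval. On $I_{b_l}$, the port inequality, (3) and (7) give

$$
(\psi-\varphi_b)^2\le C\lambda^2e_b,\qquad \frac{\psi'^2}{\omega^2}\le\frac{1+o(1)}{c_*}\,(e_{b,l}+\epsilon e_b).
$$

By (6) and the triangle inequality for standard deviations,

$$
\operatorname{Var}_{b_l}\varphi_b\le\mathbb E_{b_l}\Big[\frac{e_{b,l}+\epsilon e_b}{(1-\epsilon)c_*}+o(1)\,e_b\Big].
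$$

Sum over $l$ using the Efron–Stein inequality, and add the variances within the boxes:

$$
\operatorname{Var}_{\pi_y}\varphi\le\Big(\frac{1+k\epsilon}{(1-\epsilon)c_*}+o(1)\Big)\int|\nabla\varphi|^2\,d\pi_y .
$$

The term $o(1)$ is uniform in $A\in\mathcal A$, $y$ and $\sigma$. Choosing first $\epsilon$ and then $\lambda$ small proves Theorem 1. ∎

## Appendix B. Proof of Theorem 2

Choose empirical measures $P_n$ with $W(P_n,P)\le n^{-2}$, for example by drawing enough training samples. Let $\kappa_n$ be the law of $B\xi/n$. Apply Theorem 1 with $\widehat P=P_n*\kappa_n$, $\varepsilon=1/n$ and

$$
\mathcal A=\{A:\ |A|\le n,\ |\det(AB)|\ge1/n\}.
$$

Write $Q_n=(G_n)_\#\gamma$. Part 1 and the convergence $W(Q_n,P)\to0$ follow at once.

For part 2, let $W_A$ be the Wasserstein-1 distance for the metric

$$
d_A(u,u')=\max\{d(u,u'),\ \mathbf 1_{Au\ne Au'}\}.
$$

We first show that, for any generator with law $Q$,

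$$
\operatorname{err}(G,A)\le3\,W_A(P,Q). \tag{8}
$$

Take a coupling $(U,U')$ of $P$ and $Q$, and add the same noise to obtain $Y$ and $Y'$. Then $\mathrm{TV}(p,q)\le\mathbb E\,d_A(U,U')$. Let $f_y:\mathbb R^N\to[0,1]$ be any measurable family of functions that are $1$-Lipschitz for $d$. We have

$$
\int\big(P_y(f_y)-Q_y(f_y)\big)p\,dy=\mathbb E\big[f_Y(U)-f_{Y'}(U')\big]+\int Q_y(f_y)(q-p)\,dy\le2\,\mathbb E\,d_A(U,U').
$$

Kantorovich–Rubinstein duality now gives (8).

It remains to bound $W_A(P,Q_n)$, which we do in three steps.

First, partition $\mathbb R^N$ into countably many sets of diameter at most $r$, and let $P^j$ be the restrictions of $P$ to them. Each $A_\#P^j$ has a density. Continuity of translations in $L^1$ and dominated convergence give

$$
\sum_j\big\|A_\#(P^j*\kappa_n)-A_\#P^j\big\|_{L^1}\to0 .
$$

Couple the observations maximally for each $j$. This gives $\limsup_n W_A(P,P*\kappa_n)\le r$, and $r>0$ is arbitrary.

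Second, since $AB$ is invertible, the laws of $A(u+B\xi/n)$ and $A(u'+B\xi/n)$ differ by at most $C_A\,n\,d(u,u')$ in total variation. Hence

$$
W_A(P*\kappa_n,P_n*\kappa_n)\le C_A\big(n\,W(P,P_n)+1/n\big)\to0 .
$$

Third, $W_A(P_n*\kappa_n,Q_n)\le\mathrm{TV}(P_n*\kappa_n,Q_n)\le1/n$. The triangle inequality and (8) complete the proof. ∎

## Appendix C. Proofs of Theorems 3 and 4

We consider two independent draws from the same latent posterior. A small relaxation time forces them to be close. Averaging over $A$ shows that, for a faithful sequence, they cannot be close very often.

### C.1. The Small-Noise Limit

Fix $G$ and $A$. Put $f=AG$, and let $q_0$ be the density of the absolutely continuous part of $f_\#\gamma$.

**Lemma C.1.** *For almost every $y$ with $q_0(y)>0$, the latent posterior converges weakly to a probability measure $\mu_y$ as $\sigma\to0$. If also $\liminf_{\sigma\to0}\tau(G,A,y,\sigma)\le T$, then:*

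1. *for $k>m$, $\ \iint|z-z'|^2\,d\mu_y\,d\mu_y\le2T(k-m)$;*
2. *for $k=m+1$ and $0<r\le\sqrt T$, $\ \mu_y^{\otimes2}(|z-z'|<r)>r/(20\sqrt T)$.*

*Proof.* Disintegrate $\gamma$ along $f$ into measures $\mu_y$. The Gaussian mollifications of a finite measure converge almost everywhere to the density of its absolutely continuous part. Apply this to $f_\#\gamma$, and to $f_\#(\varphi\gamma)$ for $\varphi$ in a countable dense subset of $C_c(\mathbb R^k)$. This proves the convergence.

After discarding a null set of $y$, we may assume that $\mu_y$ is carried by $f^{-1}(y)$ and by the open $k$-simplices of the triangulation. By Sard's theorem, we may also assume that $y$ is a regular value of $f$ on every simplex of every dimension. The Poincaré inequality passes to the limit:

$$
\operatorname{Var}_{\mu_y}\varphi\le T\int|\nabla\varphi|^2\,d\mu_y \tag{9}
$$

for all bounded $C^1$ functions with bounded gradient.

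*Part 1.* Let $\chi$ be a smooth cutoff with values in $[0,1]$, compactly supported in the part of the open $k$-simplices where $Df$ has rank $m$. There, $\Pi=(Df)^+Df$ is an orthogonal projection of rank $m$, where $+$ denotes the pseudoinverse. For a bounded smooth $\theta$ with $|\theta'|\le1$, put

$$
\varphi_l(z)=\theta(z_l)-\theta'(z_l)\,\chi(z)\,\big[(Df(z))^+(f(z)-y)\big]_l .
$$

On the fibre, $\varphi_l=\theta(z_l)$, and $\nabla\varphi_l$ is $\theta'(z_l)$ times the $l$-th column of $I-\chi\Pi$. Sum (9) over $l$ and let $\chi\uparrow1$. This gives

$$
\sum_l\operatorname{Var}_{\mu_y}\theta(z_l)\le T(k-m).
$$

Now let $\theta$ tend to the identity and use Fatou's lemma.

*Part 2.* The fibre misses all simplices of dimension below $m$. It crosses the $m$-simplices transversally, and each of these lies in exactly two $k$-simplices. So the fibre is a closed one-dimensional manifold made of a locally finite family of smooth arcs.

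Let $\psi$ be a compactly supported function on the fibre that is smooth along the arcs and constant near their junctions. Extend it by nearest-point projection near smooth points and by constants near junctions, and patch with a partition of unity. The extension has gradient of length $|\psi'|$ on the fibre. Thus (9) holds for $\psi$ with the arclength derivative.

Choose $z_0$ in a component of positive mass. Let $\varrho$ be the arclength distance from $z_0$, set to $\infty$ on the other components. Approximating $(L-\varrho)_+$ uniformly by functions $\psi$ as above gives $\operatorname{Var}_{\mu_y}\min\{\varrho,L\}\le T$ for every $L$. Hence $\varrho$ is finite almost surely and has variance at most $T$.

By Chebyshev's inequality, mass at least $3/4$ lies on at most two arcs, each of length at most $4\sqrt T$. Cut them into at most $10\sqrt T/r$ pieces of length less than $r$. By Cauchy–Schwarz, two independent draws fall in the same piece with probability at least

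$$
\frac9{16}\cdot\frac{r}{10\sqrt T}>\frac r{20\sqrt T}. \qquad ∎
$$

### C.2. Averaging over the Sensors

Let $K(t)=(2\pi t^2)^{-m/2}$, and let $D=|U-U'|$ for independent $U,U'\sim P$. Assume that $\mathbb E K(D)<\infty$. This follows from (1), and it holds in Theorem 4 for $N>m$.

For a fixed vector $v$, we have $Av\sim\mathcal N(0,|v|^2I_m)$. Gaussian integration, first in $y$ and then in $A$, therefore gives, for $h\ge0$,

$$
\mathbb E_A\!\int q(y)^2\,\pi_y^{\otimes2}(h)\,dy=\iint h(z,z')\,K\Big(\sqrt{|G(z)-G(z')|^2+2\sigma^2}\Big)\,d\gamma\,d\gamma. \tag{10}
$$

The same identity holds with $p$, $P_y$, $P$ and the identity map in place of $q$, $\pi_y$, $\gamma$ and $G$. In particular, $\mathbb E_A\int p^2\le\mathbb EK(D)$ for all $\sigma$. It follows that $A_\#P$ has a square-integrable density $p_0$ for almost every $A$. Moreover, $p\to p_0$ as $\sigma\to0$, in both $L^1$ and $L^2$ with respect to $\mathbb E_A\int dy$.

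Let $G_n$ be faithful and let $\sigma_n\to0$. Using the generator $G_n$ and the noise level $\sigma_n$, define a measure on $\mathbb R^k\times\mathbb R^k$ by

$$
\Lambda_n=\mathbb E_A\int\min\{p,q\}^2\,\pi_y^{\otimes2}\,dy .
$$

**Lemma C.2.** *We have $\Lambda_n(1)\to\mathbb EK(D)$. For each $\rho>0$, there is a decomposition $\Lambda_n=\Lambda_n'+\Lambda_n''$ into nonnegative measures with*

$$
\Lambda_n'\le K(\rho)\,\gamma^{\otimes2},\qquad\limsup_n\Lambda_n''(1)\le\mathbb E[K(D);\,D\le\rho].
$$

*Proof.* Since $p^2$ converges in $L^1$, it is uniformly integrable. So for functions $0\le g_n\le1$ of $(A,y)$,

$$
\mathbb E_A\!\int p\,g_n\to0\quad\text{implies}\quad\mathbb E_A\!\int p^2g_n\to0. \tag{11}
$$

By faithfulness and bounded convergence, (11) applies to $g_n=1-\min\{1,q/p\}^2$ and to $g_n=W(P_y,Q_y)$. The first choice proves that $\Lambda_n(1)\to\mathbb EK(D)$.

Let $\Lambda_n'$ be the restriction of $\Lambda_n$ to $\{|G_n(z)-G_n(z')|\ge\rho\}$. Its bound follows from (10). For $0<s\le1$, a Lipschitz cutoff gives

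$$
Q_y^{\otimes2}(|u-u'|<\rho)\le P_y^{\otimes2}(|u-u'|<\rho+s)+\frac2s\,W(P_y,Q_y).
$$

Multiply by $p^2$ and integrate, using (10) for $P$ and then (11). This yields $\limsup_n\Lambda_n''(1)\le\mathbb E[K(D);D<\rho+s]$. Finally, let $s\to0$. ∎

**Lemma C.3.** *Suppose that $\beta_n(T)>\beta>0$ for all $n$. Let $h$ be bounded and lower semicontinuous, with $\mu^{\otimes2}(h)\ge0$ for every probability measure $\mu$. Suppose that $\mu_y^{\otimes2}(h)>c>0$ for every limit in Lemma C.1 with $\liminf_{\sigma\to0}\tau\le T$. Then $\sigma_n\to0$ can be chosen so that*

$$
\liminf_n\Lambda_n(h)\ge c\,\kappa,\qquad\kappa=\frac{\beta^2}{4\operatorname{vol}\{y:|y|\le L\}},
$$

*where $L$ is any number with $\Pr(|Y|>L)\le\beta/2$ for all $\sigma\le1$.*

*Proof.* Fix $n$, and let $E_\sigma$ be the set of $(A,y)$ for which $\pi_y^{\otimes2}(h)>c$. By Lemma C.1 and the portmanteau theorem, the indicator of $\{\tau\le T\}\setminus E_\sigma$ tends to zero as $\sigma\to0$, almost everywhere on $\{q_0>0\}$.

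Fatou's lemma gives $\int|p_0-q_0|\le2\operatorname{err}(G_n,A)$, which bounds the $p_0$-mass of $\{q_0=0\}$. Since $p\to p_0$ in $L^1$,

$$
\limsup_{\sigma\to0}\Pr(E_\sigma)\ge\beta_n(T)-2\,\mathbb E_A\operatorname{err}(G_n,A).
$$

We can therefore choose $\sigma_n\to0$ with $\liminf_n\Pr(E_{\sigma_n})\ge\beta$. By faithfulness, the integral of $\min\{p,q\}$ over $E_{\sigma_n}\cap\{|y|\le L\}$ is at least $\beta/2-o(1)$. By Cauchy–Schwarz, the integral of $\min\{p,q\}^2$ over this set is at least $\kappa-o(1)$. The complement contributes a nonnegative amount to $\Lambda_n(h)$. ∎

### C.3. Proof of Theorem 3

Adding unused Gaussian coordinates leaves the error unchanged and replaces $\tau$ by $\max\{\tau,1\}$. So we may assume that $k=m+1$ and $T\ge1$.

If the claim fails, then $\beta_n(T)>\beta>0$ along a subsequence. For $r\le\sqrt T$, apply Lemmas C.1–C.3 to $h=\mathbf 1_{|z-z'|<r}$. Since $\gamma^{\otimes2}(h)\le Cr^{m+1}$, we obtain, for every $\rho>0$,

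$$
\frac{\kappa\,r}{20\sqrt T}\le C\,\frac{r^{m+1}}{\rho^m}+C\rho\,\mathbb E\big[D^{-(m+1)};\,D\le\rho\big].
$$

Here $\kappa>0$ and $C$ do not depend on $r$ or $\rho$.

Put $\rho=br$, divide by $r$, and let $r\to0$. By (1), the last term vanishes, leaving $\kappa/(20\sqrt T)\le Cb^{-m}$. This is false for large $b$. ∎

### C.4. Proof of Theorem 4

The probability measures $\mu$ on $\mathbb R^k$ with $\iint|z-z'|^2d\mu\,d\mu\le2T(k-m)$ form a weakly closed set. It does not contain $\gamma$, because $T(k-m)<k$. Hence there are finitely many bounded continuous functions $\varphi_i$ with $\gamma(\varphi_i)=0$ such that $\sum_i\mu(\varphi_i)^2>1$ on this set. Put

$$
h(z,z')=\sum_i\varphi_i(z)\varphi_i(z').
$$

This function does not depend on $N$. It satisfies $\gamma^{\otimes2}(h)=0$ and, by Lemma C.1, the hypotheses of Lemma C.3 with $c=1$.

Suppose that $\beta_n(T)>\beta$ along a subsequence. Since $\mathbb E|Y|^2\le2m$ for $\sigma\le1$, the constant $\kappa$ in Lemma C.3 can also be taken independent of $N$. The measure $K(\rho)\gamma^{\otimes2}-\Lambda_n'$ is nonnegative, so

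$$
\Lambda_n(h)=\Lambda_n''(h)-\big(K(\rho)\gamma^{\otimes2}-\Lambda_n'\big)(h)\le\|h\|_\infty\big(K(\rho)-\Lambda_n(1)+2\Lambda_n''(1)\big).
$$

Lemmas C.2 and C.3 now give

$$
\kappa\le\|h\|_\infty\Big(K(\rho)-\mathbb EK(D)+2\,\mathbb E[K(D);\,D\le\rho]\Big). \tag{12}
$$

Choose $\rho<\sqrt2$ such that $\|h\|_\infty\big(K(\rho)-K(\sqrt2)\big)<\kappa$. The variable $D^2$ has the law of $2\chi_N^2/N$. As $N\to\infty$, we have $D\to\sqrt2$ in probability, and $K(D)$ stays bounded in $L^2$. The right-hand side of (12) therefore tends to $\|h\|_\infty\big(K(\rho)-K(\sqrt2)\big)$. So (12) fails for all sufficiently large $N$, which proves the theorem. ∎
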